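\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand\E{\mathbb E}
\newcommand\ent{\mathbf H}
\newcommand\R{\mathsf R}
\newcommand\tp{\mathsf T}
\newcommand\cT{\mathcal T}
\newcommand\cF{\mathcal F}
\newcommand\cG{\mathcal G}
\newcommand\cN{\mathcal N}
\newcommand\cX{\mathcal X}
\newcommand\cY{\mathcal Y}
\newcommand\eps{\varepsilon}
\DeclareMathOperator\tr{trace}

\begin{document}

\title{Transfer Entropy Maps for Langevin Systems with Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{BWSS}, building on \citet{Wahl16,Wahl17}, associate with a Langevin system a phase-space map of local Granger causality (GC) rates, and ask whether its average gives the transfer entropy (TE) of the system. We show that when the noise is state-dependent, the TE is to leading order the average of a different local map, on a different scale. For sampling period $\Delta$, the TE per sample is asymptotic to $\sqrt\Delta$ times the average of an explicit solution of an algebraic Riccati equation, in which the Fisher information of the noise covariance takes the place of the Jacobian of the drift. This holds at any noise level, for nonlinear and chaotic drifts, in any dimension, and without identifiability assumptions. Consequently the TE per unit time stays bounded as $\Delta\to0$ if and only if the noise covariance of the target does not depend on the source. We show further that the square root is the first of an infinite sequence of scaling laws: if the source reaches the target through a chain of $k$ noise modulations, with the intermediate variables hidden, the TE is of exact order $\Delta^{1-2^{-k}}$.
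\end{abstract}

\section{Introduction}

Transfer entropy \citep[TE;][]{Schreiber} measures how much the history of one process improves the prediction of another. For Gaussian processes it is half the Granger causality \citep[GC;][]{BBS}, and for Gaussian diffusions it can be computed from matrix Riccati equations \citep{Newton}. For nonlinear diffusions it depends on an infinite-dimensional filtering problem, and is usually approximated or computed by simulation \citep{Das}.

\citet{Wahl16,Wahl17} proposed a way around this difficulty for Langevin systems. They replace the system, at each point of phase space, by an Ornstein-Uhlenbeck process, and calculate the GC of that process. \citet{BWSS} reduced the calculation to a continuous-time algebraic Riccati equation (CARE), and extended it to locally unstable points. Their construction allows a state-dependent noise covariance, whose gradient is assumed small and then neglected. They leave open whether the average of the resulting GC map agrees with the TE of the nonlinear system.

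The comparison presupposes that there is a TE \emph{rate}: that the TE of the process sampled with period $\Delta$, divided by $\Delta$, has a finite limit. Such limits exist for linear models \citep{BS17}, and rates are the basic quantities in continuous-time treatments of TE \citep{Spinney,Cooper}. With multiplicative noise, however, the source can act on the size of the target's fluctuations as well as on their mean. This is causality in variance \citep{GRE}, and its evidence accumulates with the number of samples rather than with elapsed time.

Here we calculate its contribution exactly. The TE per sample is of order $\sqrt\Delta$, and its coefficient is the average of an explicit function on phase space, which is also the limit of the local TE. Thus the idea of a local map is vindicated at every noise level, but the leading term comes entirely from the gradient that GC maps neglect. We also show that a source can produce an infinite TE rate without appearing in the target's equation at all. Each hidden variable through which the modulation passes halves the exponent of the divergence.

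The closest earlier work is the asymptotic filtering theory of \citet{NF} and \citet{Nelson}. They showed that ARCH filters track the volatility of a finely sampled diffusion with error of order $\Delta^{1/4}$, and found the best filter in that class from the Gaussian score and a Riccati equation. Our upper bound uses a local version of their filter. To obtain the TE we must also show that no predictor does better, and must handle an infinite history when the source is not identifiable. For the latter we adapt the counting idea behind the entropy inequality of \citet{Ruelle}. For hidden chains we combine coupling by change of measure \citep{ATW} with an iteration of the pre-averaging method of \citet{Jacod}. Related estimation rates at the first two levels appear in \citet{Hoffmann} and \citet{Vetter}.

Our contributions are thus: (i) an exact leading-order formula for the local and global TE of nonlinear Langevin systems with multiplicative noise; (ii) a necessary and sufficient condition for a bounded TE rate; and (iii) the exact order of the TE across a hidden chain of any length.

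\section{Transfer entropy maps for sampled Langevin processes}\label{sec:map}

We consider the It\^o equation
\begin{equation}\label{eq:sde}
 dy(t)=f(y(t))\,dt+\sigma(y(t))\,dw(t)
\end{equation}
on $\mathbb R^d$, where $w$ is a standard Wiener process and $\sigma=\Sigma^{1/2}$. Two assumptions are in force throughout.
\begin{enumerate}
\item[A1.] The diffusion function $\Sigma$ is smooth and uniformly positive-definite, and it and all its derivatives are bounded.
\item[A2.] The drift $f$ is locally Lipschitz, and $y(t)$, $t\in\mathbb R$, is a stationary solution whose law $\mu$ gives $|y|$ and $|f(y)|$ finite moments of all orders.
\end{enumerate}
By ellipticity, $\mu$ charges every open set. As in \citet{BWSS}, we split $y$ into a target $y_1$, a conditioning variable $y_2$ (possibly empty) and a source $y_3$, of dimensions $d_1,d_2,d_3$, and write $\R$ for the pair $(1,2)$. For differentiable $f$, their GC map is $\tr[\Sigma_{11}^{-1}A_{13}PA_{13}^\tp]$, where $A=\nabla f(y)$, $\Sigma=\Sigma(y)$, and $P$ is the stabilising solution of
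\begin{equation}\label{eq:care}
 A_{33}P+PA_{33}^\tp+\Sigma_{33}
 =(PA_{\R3}^\tp+\Sigma_{3\R})\Sigma_{\R\R}^{-1}(PA_{\R3}^\tp+\Sigma_{3\R})^\tp .
\end{equation}

Let $Y_n=y(n\Delta)$ and $X_n=y_\R(n\Delta)$. The TE per sample is
\begin{equation}\label{eq:te}
 T_{3\to1|2}(\Delta)=\ent[y_1(\Delta)\mid X_n:n\le0]-\ent[y_1(\Delta)\mid Y_n:n\le0],
\end{equation}
where $\ent$ denotes entropy. It is the expected Kullback-Leibler divergence of the full predictive law of $y_1(\Delta)$ from the reduced one. The conditional expectation of this divergence given $y(0)=y$ is the \emph{local TE} $\cT_\Delta(y)$, so that $T_{3\to1|2}(\Delta)=\int\cT_\Delta\,d\mu$.

Three $d_3\times d_3$ matrices, each a function of $y$, determine its behaviour:
\begin{equation}\label{eq:GQ}
\begin{gathered}
 [G_1]_{ab}=\tfrac12\tr\big[\Sigma_{11}^{-1}(\partial_a\Sigma_{11})\Sigma_{11}^{-1}(\partial_b\Sigma_{11})\big],\qquad
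 [G_\R]_{ab}=\tfrac12\tr\big[\Sigma_{\R\R}^{-1}(\partial_a\Sigma_{\R\R})\Sigma_{\R\R}^{-1}(\partial_b\Sigma_{\R\R})\big],\\
 Q=\Sigma_{33}-\Sigma_{3\R}\Sigma_{\R\R}^{-1}\Sigma_{\R3}.
\end{gathered}
\end{equation}
Here $a,b$ range over the source coordinates. The matrices $G_1$ and $G_\R$ are the Fisher informations about $y_3$ in one draw from $\cN(0,\Sigma_{11})$ and $\cN(0,\Sigma_{\R\R})$ respectively, so $0\le G_1\le G_\R$. The matrix $Q$ is the covariance of the part of the source noise not shared with $y_\R$. We write $\tilde G=Q^{1/2}GQ^{1/2}$ for any of the matrices $G$, and take negative powers of a singular matrix on its range.

\begin{theorem}\label{thm:main}
Define the transfer entropy map
\begin{equation}\label{eq:map}
 \cT(y)=\tfrac12\tr\big[\tilde G_1\,\tilde G_\R^{-1/2}\big].
\end{equation}
Then for every bounded continuous function $g$,
\begin{equation}
 \lim_{\Delta\to0}\frac1{\sqrt\Delta}\int g\,\cT_\Delta\,d\mu=\int g\,\cT\,d\mu .
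\end{equation}
In particular, $T_{3\to1|2}(\Delta)=\sqrt\Delta\int\cT\,d\mu+o(\sqrt\Delta)$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}\label{cor:dich}
If $\Sigma_{11}$ does not depend on $y_3$, then $T_{3\to1|2}(\Delta)/\Delta$ is bounded as $\Delta\to0$. Otherwise it is asymptotic to $c\,\Delta^{-1/2}$, with $c=\int\cT\,d\mu>0$.
\end{corollary}
\begin{proof}
In the first case $\cN(y_1(0),\Delta\Sigma_{11}(Y_0))$ is a prediction based on $X_0$ alone. The TE is at most the expected divergence of the full predictive law from it, which is $O(\Delta)$ by Lemma~\ref{lem:step} of Appendix~\ref{app:step}. In the second case $G_1\neq0$ on an open set. Since $G_1\le G_\R$, we have $\cT>0$ there.
\end{proof}

\noindent Several comments are in order.
\begin{enumerate}
\item Where $G_\R$ is invertible, $2\cT=\tr[G_1P]$ with $P$ the positive-definite solution of
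\begin{equation}
 PG_\R P=Q .
\end{equation}
This is the CARE \eqref{eq:care} with $A_{33}=0$, $\Sigma_{3\R}=0$, $\Sigma_{33}$ replaced by $Q$, and $A_{\R3}^\tp\Sigma_{\R\R}^{-1}A_{\R3}$ replaced by $G_\R$. Freezing the coefficients at a point is asymptotically exact here because the relevant memory is of order $\sqrt\Delta$, during which the state hardly moves.
\item The drift enters only through $\mu$, so local instability plays no part. The matrix $G_\R$ may be singular, and distinct values of the source may give the same $\Sigma_{\R\R}$.
\item The map is of first order in $\nabla\Sigma$. Any nonzero dependence of $\Sigma_{11}$ on the source dominates the contribution of the drift once sampling is fine enough.
\item GC maps are unchanged by $\Sigma\to\nu(y)\Sigma$. The TE map is not: a constant factor $\nu$ multiplies it by $\sqrt\nu$, and a variable one can make it nonzero. For $\Sigma(y)=s(y)^2\Sigma^0$, with $Q^0$ calculated from the constant matrix $\Sigma^0$,
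\begin{equation}\label{eq:conf}
 \cT=\frac{d_1}{\sqrt{2(d_1+d_2)}}\,\big(\nabla_3s^\tp Q^0\,\nabla_3s\big)^{1/2}.
\end{equation}
\item Continuous observation is not the limit of fine sampling. The quadratic variation of $y_\R$ reveals $\Sigma_{\R\R}(y(t))$ exactly \citep[cf.][]{CKX}. If $\Sigma_{\R\R}$ is injective in $y_3$, it reveals the source, and the TE defined from continuous histories is zero at every horizon. If also $\Sigma_{11}$ depends on $y_3$, the sampled rate of the same system tends to infinity.
\item By \eqref{eq:te}, the unconditional TE satisfies $T_{2\to1}=T_{23\to1}-T_{3\to1|2}$. Its coefficient of $\sqrt\Delta$ is therefore the average of a difference of two maps \eqref{eq:map}.
\end{enumerate}

For the pairwise-conditional causal graph the source is scalar and no matrix roots are needed. If $\Sigma=\operatorname{diag}(s_1^2,\dots,s_d^2)$, the map from coordinate $j$ to coordinate $i$, given all the others, is
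\begin{equation}\label{eq:graph}
 \cT_{ij}=\frac{s_j\,(\partial_j\log s_i)^2}{\sqrt{2\sum_{l\ne j}(\partial_j\log s_l)^2}},
\end{equation}
read as zero where the denominator vanishes.

\section{Transfer entropy through hidden variables}\label{sec:chain}

Corollary~\ref{cor:dich} leaves only the orders $\sqrt\Delta$ and $O(\Delta)$ when every variable is accounted for. More orders appear when some variables are hidden. Consider scalar variables $v=(v_0,\dots,v_k)$, each of which sets the noise amplitude of the one before:
\begin{equation}\label{eq:chain}
\begin{aligned}
 dv_j&=f_j(v)\,dt+s_j(v_{j+1})\,dw_j, && 0\le j<k,\\
 dv_k&=f_k(v)\,dt+dw_k .
\end{aligned}
\end{equation}
The $s_j$ are positive, and the drift may couple the variables in any way. Let $T_{v_k\to v_0}(\Delta)$ be the bivariate TE, which conditions only on the sampled histories of $v_0$ and $v_k$. For $k\ge2$ its coefficient of $\sqrt\Delta$ vanishes.

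\begin{theorem}\label{thm:chain}
Let $k\ge1$. Suppose that \eqref{eq:chain} satisfies A1 and A2, and that none of $s_0,\dots,s_{k-1}$ is constant. Then there are constants $0<c<C<\infty$ such that, for all sufficiently small $\Delta$,
\begin{equation}
 c\,\Delta^{1-2^{-k}}\le T_{v_k\to v_0}(\Delta)\le C\,\Delta^{1-2^{-k}},
 \qquad T_{v_0\to v_k}(\Delta)\le C\Delta .
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:chain}.
\end{proof}

The mechanism is a repeated square root. Noisy readings of a diffusion taken every $h$ time units resolve its increments over intervals of length $\sqrt h$. The squares of those increments are noisy readings of the next variable, now taken every $\sqrt h$ time units. After $k$ steps the target conveys an amount of information of order one about the source in each interval of length $\Delta^{2^{-k}}$. Thus the dependence of a bivariate TE on the sampling period reveals both the direction and the length of the hidden chain.

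\subsection{Example: the Lorenz system}

Take the drift
\begin{equation}
 f(y)=\big(10(y_2-y_1),\ \ y_1(28-y_3)-y_2,\ \ y_1y_2-\tfrac83y_3\big),
\end{equation}
with subscripts now denoting coordinates. The function $V=y_1^2+y_2^2+(y_3-38)^2$ satisfies $f\cdot\nabla V\le C-V$. Its powers are therefore Lyapunov functions, and A2 holds for every $\Sigma$ satisfying A1.

First let $\Sigma=s(y)^2I$. By rescaling invariance, the GC maps are those computed by \citet{BWSS} for additive noise. In particular the map from $y_3$ to $y_1$ given $y_2$ vanishes identically. By \eqref{eq:graph}, however, $\cT_{ij}=\frac12|\partial_js|$, so that
\begin{equation}
 \frac{T_{3\to1|2}(\Delta)}{\Delta}\sim\frac1{2\sqrt\Delta}\int|\partial_3s|\,d\mu\longrightarrow\infty
\end{equation}
whenever $s$ depends on $y_3$. If $s$ depends only on $y_3$, then \eqref{eq:conf} and comment~6 give
\begin{equation}
 T_{2\to1}(\Delta)\sim\frac{\sqrt2-1}{2}\,\sqrt\Delta\int|\partial_3s|\,d\mu .
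\end{equation}
This leading term arises because $y_2$ supplies a second reading of the common noise amplitude.

Next let $\Sigma=\operatorname{diag}(s_0(y_2)^2,s_1(y_3)^2,1)$, with $s_0,s_1$ nonconstant. Now $y_3$ appears nowhere in the equation for $y_1$. By Theorem~\ref{thm:chain}, the bivariate TE rate from $y_3$ to $y_1$ nevertheless diverges like $\Delta^{-1/4}$, while the rate in the opposite direction stays bounded.

\section{Discussion}

We have shown that the TE of a nonlinear Langevin system with multiplicative noise can be calculated, to leading order in the sampling period, from a local Riccati equation and the stationary distribution. For every system whose target noise depends on the source, this answers the question of \citet{BWSS} in the negative: the sampled TE rate has no finite limit, so no finite average of GC rates can equal it. The map \eqref{eq:map} supplies the replacement. In such systems it is $T(\Delta)/\sqrt\Delta$, rather than $T(\Delta)/\Delta$, that can be compared across fine sampling periods.

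\medskip\noindent\textit{Limitations:} We assume bounded, uniformly elliptic noise and exact samples. The limit $\Delta\to0$ is taken for a fixed system, and we make no claim of uniformity as the noise vanishes. When $\Sigma_{11}$ does not depend on the source, we bound the TE rate but do not compare it with the GC map. For $k\ge2$, Theorem~\ref{thm:chain} determines the exponent but not the constant.

\medskip\noindent\textit{Future directions:} It is natural to ask whether each level of the chain has its own exact local map, and what replaces the chain length in a general network of noise modulations with hidden common causes. Since \eqref{eq:map} involves only $\Sigma$ and its gradient, it also suggests estimating TE from a fitted diffusion function, without estimating densities over long histories.

\appendix
\section*{Appendices}
\numberwithin{equation}{section}

\section{Gaussian approximation of a single step}\label{app:step}

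In the appendices $\cF_t$ is the underlying filtration, $D$ is Kullback-Leibler divergence, and $I(\cdot\,;\cdot)$ is mutual information. A random variable is $O(x)$ if, for every finite $r$, its $L^r$ norm is at most $C_rx$, uniformly in $\Delta$ and in any time index. By A1, A2 and the Burkholder-Davis-Gundy (BDG) inequality,
\begin{equation}\label{eq:euler}
 y(t)-y(0)=O(\sqrt t)\quad(0\le t\le1),\qquad
 Y_{n+1}-Y_n=\sqrt\Delta\,\sigma(Y_n)\,\omega_n+O(\Delta),
\end{equation}
where $\omega_n$ is the increment of $w$ over the $n$th step, divided by $\sqrt\Delta$. We use three standard facts.
\begin{enumerate}
\item[F1.] If $b$ is adapted, the law of $w+\int b\,dt$ given $\cF_0$ has expected divergence at most $\frac12\E\int|b|^2dt$ from Wiener measure \citep{Follmer}.
\item[F2.] For probability laws $\pi,p,\gamma$ with $p\ll\gamma$, and $\eps>0$, the Donsker-Varadhan inequality gives
\[
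 D(\pi\|\gamma)\le(1+\eps^{-1})D(\pi\|p)+\eps^{-1}\log\textstyle\int(dp/d\gamma)^\eps\,dp .
\]
\item[F3.] Let $\Sigma$ be Lipschitz with $\lambda I\le\Sigma\le\Lambda I$, $\lambda>0$. Let $p$ be the density of $(y(\Delta)-y)/\sqrt\Delta$ for the driftless equation started at $y$, and $\gamma$ the density of $\cN(0,\Sigma(y))$. For every $c<1/(2\Lambda)$ and $\Delta\le1$,
\[
 |p(u)-\gamma(u)|\le C\sqrt\Delta\,e^{-c|u|^2},
\]
with $C$ depending only on $c,d,\lambda,\Lambda$ and the Lipschitz constant. This is the parametrix estimate \citep[Ch.~1]{Friedman}. The parametrix freezes $\Sigma$ at the end point; freezing it at $y$ changes the Gaussian by a term obeying the same bound.
\end{enumerate}

\begin{lemma}\label{lem:step}
Let $\pi(y)$ be the law of $(Y_1-Y_0)/\sqrt\Delta$ given $Y_0=y$. Then
$\int D\big(\pi(y)\,\|\,\cN(0,\Sigma(y))\big)\,d\mu(y)=O(\Delta)$.
\end{lemma}
\begin{proof}
Fix $y$ and change coordinates linearly so that $\Sigma(y)=I$. By A1 the constants below do not depend on $y$. Let $p,\gamma$ be as in F3. Let $\Sigma'$ be $\Sigma$ composed with the projection onto a ball about $y$, of fixed radius so small that $\|\Sigma'-I\|\le\frac14$, and let $p'$ be the corresponding density. Taking $c=\frac13$ in F3 gives $\int(p'-\gamma)^2/\gamma\le C\Delta$.

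The two driftless diffusions agree until they leave the ball, so $\int|p-p'|\le Ce^{-c'/\Delta}$. By F3 both densities have Gaussian upper bounds, so $\int(p+p')^{1+2\eps}\gamma^{-2\eps}\le C$ for some $\eps\in(0,1)$. The Cauchy-Schwarz inequality then gives $\int|p-p'|^{1+\eps}\gamma^{-\eps}\le C\Delta$. For $x+x'\ge-1$ we have
\[
 (1+x+x')^{1+\eps}-1-(1+\eps)(x+x')\le C\min\big(|x+x'|^2,|x+x'|^{1+\eps}\big)\le C'\big(x^2+|x'|^{1+\eps}\big).
\]
Putting $x=p'/\gamma-1$, $x'=(p-p')/\gamma$ and integrating against $\gamma$, we get $\int(p/\gamma)^\eps p\le1+C\Delta$.

Finally, $y(t)$ solves the driftless equation driven by $w+\int\sigma^{-1}f\,dt$. Hence $\int D(\pi(y)\|p)\,d\mu=O(\Delta)$ by F1, and F2 completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection*{Reduction to two inequalities}

Put $\delta=\Delta^{1/4}$, $Z_n=y_3(n\Delta)$ and $U_n=(X_{n+1}-X_n)/\delta^2$. Let $\cX_n$ and $\cY_n$ be the $\sigma$-algebras generated by the $X_i$ and by the $Y_i$, $i\le n$. Let $\pi_n$ be the law of $U_n$ given $\cY_n$. For any law $\kappa$, the chain rule splits the divergence as
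\[
 D(\pi_n\|\kappa)=D^1_n(\kappa)+D^2_n(\kappa).
\]
The first part is the divergence of the target marginals. The second is the conditional divergence of block $2$ given block $1$, and is also nonnegative. We omit the argument $\kappa$ when it is the law of $U_n$ given $\cX_n$. Thus $\cT_\Delta(Y_0)=\E[D^1_0\mid Y_0]$, and $\E D^1_0+\E D^2_0=T_\R:=I(U_0;\cY_0\mid\cX_0)$.

Set $G=G_\R$, $G_2=G-G_1\ge0$ and $\cT^i=\frac12\tr[\tilde G_i\tilde G^{-1/2}]$. We shall prove that
\begin{align}
 \limsup_{\Delta\to0}\ \delta^{-2}\,\E[g(Y_0)D^i_0]&\le\int g\,\cT^i\,d\mu\qquad(i=1,2)\label{eq:up}
\end{align}
for every Lipschitz $g$ with values in $[0,1]$, and that
\begin{align}
 \liminf_{\Delta\to0}\ \delta^{-2}\,T_\R&\ge\tfrac12\int\tr\tilde G^{1/2}\,d\mu=\int(\cT^1+\cT^2)\,d\mu .\label{eq:low}
\end{align}
Apply \eqref{eq:up} to $g$ and $1-g$, for both values of $i$. The four bounds add up to \eqref{eq:low}, so each of the four quantities converges to its bound. Bounded Lipschitz functions determine weak convergence, so the theorem follows.

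\subsection*{The local model}

Fix $\tau\ge1$ and consider a block of $N=\lfloor\tau/\delta^2\rfloor$ steps. Constants in $O(\cdot)$ may now depend on $\tau$. Choose a $Y_0$-measurable anchor $a=(X_0,a_3)$ with $|Z_0-a_3|^2\le d_3\delta^2$. By \eqref{eq:euler}, $Y_n-a=O(\delta)$ for $n\le N$.

Write $S=\Sigma_{\R\R}$ and $K=\Sigma_{3\R}\Sigma_{\R\R}^{-1}$, and let $\sigma_\R,\sigma_3$ be the row blocks of $\sigma$. Matrices shown without an argument are evaluated at $a$. Define
\[
 \bar Y_n=\big(X_n,\ a_3+K(X_n-X_0)\big),\qquad Y_n-\bar Y_n=(0,\delta\zeta_n),
\]
so that $\zeta_n=O(1)$. For a symmetric matrix $M$, let $\mathcal L(M)$ be the vector with entries $\frac12\tr[S^{-1}(\partial_bS)S^{-1}M]$, where $b$ ranges over the source coordinates. Set
\[
 \psi_n=\mathcal L\big(U_nU_n^\tp-S(\bar Y_n)\big),\qquad
 m_n=\mathcal L\big(\sigma_\R\omega_n\omega_n^\tp\sigma_\R^\tp-S\big),\qquad
 b_n=(\sigma_3-K\sigma_\R)\,\omega_n .
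\]
The score $\psi_n$ is a function of $a$ and the observed samples. Given $\cF_0$, the $b_n$ and $m_n$ are independent and centred, with covariances $Q$ and $G$ respectively. Independence of $b_n$ from $m_n$ follows from $(\sigma_3-K\sigma_\R)\sigma_\R^\tp=0$.

Call a sequence \emph{negligible} if it is the sum of martingale differences that are $O(\delta^2)$ and terms that are $O(\delta^3)$. By Burkholder's inequality, any sum of at most $N$ of its terms, with bounded $\cF_0$-measurable coefficients, is $O(\delta^2\sqrt N+\delta^3N)=O(\delta)$.

In \eqref{eq:euler}, replacing $\sigma(Y_n)$ by $\sigma(a)$ changes both $\sigma\omega_n$ and $\sigma_\R(\omega_n\omega_n^\tp-I)\sigma_\R^\tp$ by martingale differences that are $O(\delta)$. Also, Taylor's formula gives $\mathcal L(S(Y_n)-S(\bar Y_n))=\delta G\zeta_n+O(\delta^2)$. Therefore
\begin{equation}\label{eq:local}
 \zeta_{n+1}-\zeta_n=\delta b_n+r_n,\qquad
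 \delta\psi_n=\delta^2G\zeta_n+\delta m_n+r_n',
\end{equation}
with $r_n,r_n'$ negligible. On the time scale $t=n\delta^2$, this is a Brownian motion observed in white noise.

\subsection*{The upper bound}

\emph{A local predictor.} Choose a constant $c_0$ with $c_0Q\ge d_3I$ everywhere, and solve
\[
 \dot P=Q-PGP,\qquad P(0)=c_0Q .
\]
Let $\tilde G$ have eigenvalues $\gamma_j^2$, with $\gamma_j\ge0$, and orthonormal eigenvectors $e_j$. Then $P=Q^{1/2}(\sum_jp_je_je_j^\tp)Q^{1/2}$, where $\dot p_j=1-\gamma_j^2p_j^2$. If $\gamma_j>0$ then $p_j\to1/\gamma_j$, and $\gamma_j^2p_j\le\max(\gamma_j,c_0\gamma_j^2)$. Since $0\le e_j^\tp\tilde G_ie_j\le\gamma_j^2$, it follows that
\begin{equation}\label{eq:Plim}
 \tr[G_iP(t)]\longrightarrow2\cT^i(a)\qquad(t\to\infty),
\end{equation}
pointwise in $a$ and with a uniform bound.

With $P_n=P(n\delta^2)$, define $\hat\zeta_0=0$ and $\hat\zeta_{n+1}=\hat\zeta_n+P_n(\delta\psi_n-\delta^2G\hat\zeta_n)$. By \eqref{eq:local}, the error $\tilde\zeta_n=\zeta_n-\hat\zeta_n$ satisfies
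\[
 \tilde\zeta_{n+1}=(I-\delta^2P_nG)\tilde\zeta_n+\delta b_n-\delta P_nm_n+(r_n-P_nr_n').
\]
Products of at most $N$ of the matrices $I-\delta^2P_nG$ are bounded and $\cF_0$-measurable. Hence $\tilde\zeta_n=O(1)$, and deleting the last term of the recursion changes $\tilde\zeta_n$ by $O(\delta)$. With that term deleted, the second moment given $\cF_0$ follows a first-order difference scheme for
\[
 \dot\Pi=-PG\Pi-\Pi GP+Q+PGP,\qquad\Pi(0)=\zeta_0\zeta_0^\tp\le P(0).
\]
The matrix $P$ solves the same linear equation, so $\Pi\le P$. Consequently
\begin{equation}\label{eq:cov}
 \E[\tilde\zeta_n^\tp G_i\tilde\zeta_n\mid\cF_0]\le\tr[G_iP_n]+O(\delta).
\end{equation}

We predict $U_n$ by $\hat\kappa_n=\cN(0,\hat S_n)$, where $\hat S_n=S(\bar Y_n+(0,\delta\hat\zeta_n))$. Writing $S_n=S(Y_n)$, we have exactly
\[
 D(\pi_n\|\hat\kappa_n)=D\big(\pi_n\|\cN(0,S_n)\big)+D\big(\cN(0,S_n)\|\hat\kappa_n\big)
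 +\tfrac12\tr\big[(\hat S_n^{-1}-S_n^{-1})(\E[U_nU_n^\tp\mid\cY_n]-S_n)\big].
\]
The first term has mean $O(\delta^4)$ by Lemma~\ref{lem:step}. The second is $\frac12\delta^2\tilde\zeta_n^\tp G\tilde\zeta_n+O(\delta^3)$ by Taylor's formula. The third is $O(\delta)\,O(\delta^2)$ by \eqref{eq:euler}. The same calculation applies to the target marginals, with $G_1$ in place of $G$. Subtracting the two gives, for $i=1,2$,
\begin{equation}\label{eq:pred}
 \E\big|D^i_n(\hat\kappa_n)-\tfrac12\delta^2\tilde\zeta_n^\tp G_i\tilde\zeta_n\big|=O(\delta^3).
\end{equation}

\emph{The cost of the anchor.} This predictor uses $a$, which the reduced observer does not know. To account for that, let $\cX_n\subset\cG\subset\cY_n$, and let a weight $\theta\in[0,1]$ and a law $\kappa$ be $\cG$-measurable. Then
\begin{equation}\label{eq:side}
 \E[\theta D^i_n]\le\E[\theta D^i_n(\kappa)]+I(U_n;\cG\mid\cX_n).
\end{equation}
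Indeed, if $\kappa^*$ is the law of $U_n$ given $\cG$, then $\E[D^i_n(\kappa)\mid\cG]$ equals $\E[D^i_n(\kappa^*)\mid\cG]$ plus the $i$th part of $D(\kappa^*\|\kappa)$. Apply this identity once to $\kappa$, and once to the law of $U_n$ given $\cX_n$, whose expected divergence from $\kappa^*$ in this order is the mutual information in \eqref{eq:side}.

Divide time into blocks of $N$ steps. Put $q_l=\lfloor Z_{lN}/\delta\rfloor$, coordinatewise, and in block $l$ use the anchor $a=(X_{lN},\delta q_l)$. Apply \eqref{eq:side} with $\theta=g(a)$, $\kappa=\hat\kappa_n$, and $\cG$ generated by $\cX_n$ and $q_0,\dots,q_l$. Over $M$ blocks the information terms sum to
\[
 \sum_{l=0}^{M-1}\big(\ent[q_0,\dots,q_l\mid\cX_{lN}]-\ent[q_0,\dots,q_l\mid\cX_{(l+1)N}]\big)
 \le\ent[q_0]+(M-1)\,\ent[q_1-q_0].
\]
Here $\ent[q_0]$ is finite by A2. When $\tau\delta^2\le1$ we have $\E|q_1-q_0|\le C\sqrt\tau$, and so $\ent[q_1-q_0]\le C\log(2+\tau)$, with $C$ independent of $\tau$ and $\delta$. Divide by $M$ and let $M\to\infty$. Stationarity, \eqref{eq:cov} and \eqref{eq:pred} give
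\begin{equation}\label{eq:block}
 \sum_{n=0}^{N-1}\E[g(a)D^i_n]\le\tfrac12\E\Big[g(a)\int_0^\tau\tr[G_iP(t)]\,dt\Big]+C\log(2+\tau)+O(\delta).
\end{equation}
Taking $g=1$ shows that $T_\R=O(\delta^2)$.

\emph{Replacing $g(a)$ by $g(Y_n)$.} Fix $\eta>0$. The event $B=\{|g(Y_n)-g(a)|>\eta\}$ has probability $O(\delta^r)$ for every $r$. Use \eqref{eq:side} with $\theta=1_B$, $\kappa=\cN(0,I)$, and $\cG$ generated by $\cX_n$ and $B$. This gives
\[
 \E[1_BD^i_n]\le\E D\big(\pi_n\|\cN(0,S_n)\big)+C\,\E[1_B(1+|U_n|^2)]+\ent[1_B]=o(\delta^2).
\]
Thus $\E[g(Y_n)D^i_n]\le\E[g(a)D^i_n]+\eta T_\R+o(\delta^2)$, and the left side does not depend on $n$.

The expression in brackets on the right of \eqref{eq:block} is bounded and continuous in $a$, and $a\to Y_0$. Divide \eqref{eq:block} by $N\delta^2$, and let $\delta\to0$, then $\eta\to0$, then $\tau\to\infty$. With \eqref{eq:Plim} this proves \eqref{eq:up}.

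\subsection*{The lower bound}

Now take $a=Y_0$, and define the standardised source innovations
\[
 V_n=Q(Y_n)^{-1/2}\big[Z_{n+1}-Z_n-K(Y_n)(X_{n+1}-X_n)\big]/\delta^2 .
\]
Under the Gaussian step of Lemma~\ref{lem:step}, $V_n$ is standard normal and independent of $U_n$. Given $Y_0$, the pairs $(U_i,V_i)$, $i<n$, determine $Y_1,\dots,Y_n$, and conversely.

Let $U$ and $V$ denote the sequences over one block. Their mutual information given $Y_0$ is at most the divergence of their joint law from the product of the law of $U$ with a standard normal law. By the chain rule,
\begin{align}
 I(U;V\mid Y_0)&\le\sum_{n=0}^{N-1}\Big(I(U_n;Y_n\mid Y_0,U_0,\dots,U_{n-1})
 +\E D\big(\operatorname{law}(V_n\mid U_n,Y_n)\,\|\,\cN(0,I)\big)\Big)\notag\\
 &\le NT_\R+O(N\Delta).\label{eq:dir}
\end{align}
In the last step, the Markov property identifies the first term with $I(U_n;\cY_n\mid\cX_n,Y_0)\le T_\R$, and Lemma~\ref{lem:step} bounds the second. Note that $N\Delta\to0$.

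As in \eqref{eq:local}, the sequence $\delta Q^{1/2}V_n-\delta b_n$ is negligible. Consider the processes
\[
 \delta Q^{1/2}\sum_{n<t/\delta^2}V_n\qquad\text{and}\qquad\delta\sum_{n<t/\delta^2}\psi_n,\qquad0\le t<\tau .
\]
Given $Y_0$, they are functions of $V$ and of $U$ respectively. By \eqref{eq:local} and Donsker's theorem, their finite-dimensional laws given $Y_0$ converge to those of
\[
 \zeta(t)=Q^{1/2}W(t),\qquad\Psi(t)=\int_0^tG\zeta(s)\,ds+G^{1/2}W'(t),
\]
where $W,W'$ are independent standard Wiener processes. More precisely, the remainders tend to zero in $L^2$, so every sequence $\Delta\to0$ has a subsequence along which this convergence holds at rational times for $\mu$-almost every $Y_0$.

In the eigenbasis of $\tilde G$, the limit consists of independent scalar Brownian motions observed with gains $\gamma_j$ in unit white noise. Their Kalman-Bucy error variances are $\tanh(\gamma_jt)/\gamma_j$. Mutual information is half the time integral of the mean-square filtering error of the observed drift \citep{Duncan}, so
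\[
 I(\zeta;\Psi)=\tfrac12\sum_j\log\cosh(\gamma_j\tau).
\]
Mutual information is lower semicontinuous under weak convergence, and for continuous paths it is the supremum over finite sets of rational times \citep{Pinsker}. Data processing, Fatou's lemma and \eqref{eq:dir} therefore give
\[
 \tau\liminf_{\Delta\to0}\delta^{-2}T_\R\ge\tfrac12\int\sum_j\log\cosh(\gamma_j\tau)\,d\mu .
\]
Dividing by $\tau$ and letting $\tau\to\infty$ proves \eqref{eq:low}. \qed

\section{Proof of Theorem~\ref{thm:chain}}\label{app:chain}

\subsection*{Reduction to mutual information}

In this appendix $X_n=v_0(n\Delta)$ and $Z_n=v_k(n\Delta)$. By A2 and Lemma~\ref{lem:step}, the differential entropies of finitely many samples are finite, as are the entropy rates. Let
\[
 \bar I=\lim_{M\to\infty}M^{-1}I(X_1,\dots,X_M;Z_1,\dots,Z_M).
\]
Writing $\bar I$ in terms of the three entropy rates gives
\[
 \bar I-T_{v_k\to v_0}=\ent[Z_1\mid Z_{\le0}]-\ent[Z_1\mid Z_{\le0},X_{\le1}].
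\]
The right side is at least $T_{v_0\to v_k}\ge0$. It is at most the expected divergence of the law of $Z_1$ given $(X_1,v(0))$ from $\cN(Z_0,\Delta)$. This is $O(\Delta)$ by Lemma~\ref{lem:step}, because $\Sigma$ is diagonal with last entry $1$. That proves the bound on $T_{v_0\to v_k}$.

Put $\lambda_j=\Delta^{-2^{-j}}$. It remains to show that $\bar I$ is of exact order $\Delta\lambda_k$.

\subsection*{The upper bound}

Work on $[0,M\Delta]$. The quantity $I(X_1,\dots,X_M;v(0))\le I(v(\Delta);v(0))$ is finite and bounded independently of $M$. It is therefore enough to bound the information, given $v(0)$, between the increments $U=(X_{n+1}-X_n)_{n<M}$ and the whole path of $v_k$. Laws below are conditional on $v(0)$, and divergences are averaged over it.

\emph{A shadow chain.} Let $v_k'$ be the step process obtained by reading $v_k$ at multiples of $1/\lambda_k$ and rounding down to a multiple of $\lambda_k^{-1/2}$. Its jumps, measured in these units, have bounded mean absolute value. Hence
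\begin{equation}\label{eq:coarse}
 \ent[v_k']\le C(1+M\Delta\lambda_k),\qquad v_k-v_k'=O(\lambda_k^{-1/2}).
\end{equation}
Set $s_k=1$ and $\tilde w_j=w_j+\int f_j/s_j\,dt$, so that $dv_j=s_j\,d\tilde w_j$. For $j=k-1,\dots,1$ define
\[
 dv_j'=s_j(v'_{j+1})\,d\tilde w_j+\lambda_j(v_j-v_j')\,dt,\qquad v_j'(0)=v_j(0).
\]
The errors $e_j=v_j-v_j'$ satisfy
\[
 e_j(t)=\int_0^te^{-\lambda_j(t-u)}\big[s_j(v_{j+1})-s_j(v'_{j+1})\big]\,d\tilde w_j(u).
\]
The BDG and H\"older inequalities give
\[
 \sup_t\|e_j\|_r\le C_r\big(\lambda_j^{-1/2}\sup_t\|e_{j+1}\|_r+\lambda_j^{-1}\sup_t\|e_{j+1}\|_{2r}\big)\qquad(r\ge2).
\]
By downward induction from \eqref{eq:coarse}, uniformly in time,
\begin{equation}\label{eq:ej}
 e_j^2=O\Big(\prod_{i=j}^k\lambda_i^{-1}\Big)=O(\lambda_k/\lambda_j^2),\qquad1\le j\le k .
\end{equation}

\emph{Change of measure.} Define $w'_0=\tilde w_0$, $w'_k=\tilde w_k$, and $w_j'=\tilde w_j+\int\lambda_je_j/s_j(v'_{j+1})\,dt$ for $0<j<k$. By F1 and \eqref{eq:ej}, the law of $w'$ has divergence at most $CM\Delta\lambda_k$ from Wiener measure.

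The path $w'_+=(w_1',\dots,w_k')$ determines all the $v_j$ and $v_j'$ with $j\ge1$. Indeed $v_k=v_k(0)+w'_k$, and for $j=k-1,\dots,1$ in turn,
\[
 dv_j'=s_j(v'_{j+1})\,dw_j',\qquad
 dv_j=s_j(v_{j+1})\Big[dw_j'-\frac{\lambda_j(v_j-v_j')}{s_j(v'_{j+1})}\,dt\Big].
\]
The second equation is linear in $v_j$ with bounded coefficients, so these equations have unique strong solutions. Finally, $dv_0=s_0(v_1)\,dw'_0$.

Let $\mathbb P$ be the true law of $(w_+',U)$, and $\mathbb P^*$ its law when $w'$ is a Wiener process. Then $D(\mathbb P\|\mathbb P^*)\le CM\Delta\lambda_k$. Under $\mathbb P^*$, given $w'_+$, the $U_n$ are independent and centred normal, with variances
\[
 a_n=\int_{n\Delta}^{(n+1)\Delta}s_0(v_1)^2\,dt .
\]
Let $\mathbb P'$ be the law obtained by replacing $a_n$ with the variance $a_n'$ calculated from $v_1'$.

The ratios $\rho_n=a_n/a_n'$ lie in a fixed compact subset of $(0,\infty)$. For a small fixed $\eps$, the logarithm in F2 for $p=\cN(0,a_n)$ and $\gamma=\cN(0,a_n')$ is
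\[
 -\tfrac\eps2\log\rho_n-\tfrac12\log\big(1-\eps(\rho_n-1)\big)\le C(\rho_n-1)^2 .
\]
By \eqref{eq:ej}, $\E(\rho_n-1)^2\le C\Delta\lambda_k$. Applying F2 conditionally on $w'_+$, and then the chain rule, gives
\[
 D(\mathbb P\|\mathbb P')\le(1+\eps^{-1})D(\mathbb P\|\mathbb P^*)+C\sum_n\E(\rho_n-1)^2\le CM\Delta\lambda_k .
\]
Under $\mathbb P'$, the law of $U$ given the path of $v_k$ depends only on $v_k'$. Therefore
\[
 I(U;v_k)\le\ent[v_k']+I(U;v_k\mid v_k')\le\ent[v_k']+D(\mathbb P\|\mathbb P')\le C(1+M\Delta\lambda_k).
\]
Dividing by $M$ proves $\bar I\le C\Delta\lambda_k$.

\subsection*{The lower bound}

Let $u$ be a smooth function of $v$ that is bounded together with all its derivatives. Let $h=h(\Delta)\to0$ be a multiple of $\Delta$, and write $W_n$ for the increment of $w$ over the cell $[nh,(n+1)h]$. We say that $u$ is \emph{resolved at scale $h$} if there are statistics $\xi_n$, each the same function of the target samples in its cell, such that
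\begin{equation}\label{eq:res}
 \xi_n=O(1),\qquad\E[\xi_n\mid\cF_{nh}]=u(v(nh))+O(\sqrt h),\qquad\E[\xi_nW_n\mid\cF_{nh}]=O(h).
\end{equation}
The function $u_1=s_0(v_1)^2$ is resolved at scale $\Delta$ by $\xi_n=(X_{n+1}-X_n)^2/\Delta$. This follows from \eqref{eq:euler}, since odd Gaussian moments vanish.

\begin{lemma}\label{lem:tower}
Suppose that $u$ is resolved at scale $h$. Put $\ell=\lceil h^{-1/2}\rceil$ and $L=4\ell h$. Then $\nabla u^\tp\Sigma\nabla u$ is resolved at scale $L$. Moreover, there is a statistic $B=O(1)$ of the target samples in $[0,L]$ such that
\begin{equation}\label{eq:corr}
 \E\big[B\,(w(L)-w(0))/\sqrt L\mid\cF_0\big]=\tfrac14(\sigma^\tp\nabla u)(v(0))+O(\sqrt L).
\end{equation}
\end{lemma}
\begin{proof}
The quantities $L$, $\sqrt h$ and $1/\ell$ are all of the same order. Divide $[0,L]$ into four windows of $\ell$ cells, and let $\bar\xi_1,\dots,\bar\xi_4$ be the averages of $\xi_n$ over them. Put
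\[
 A=(\bar\xi_4-\bar\xi_1)/\sqrt L,\qquad B=(\bar\xi_3-\bar\xi_2)/\sqrt L .
\]
We show that $4AB$ has the properties \eqref{eq:res} at scale $L$.

Let $\phi_A(n),\phi_B(n)\in\{0,\pm1\}$ be the signs with which $\xi_n$ enters $A$ and $B$, and set $\Phi_A(n)=\ell^{-1}\sum_{i>n}\phi_A(i)$, with $\Phi_B$ defined likewise. Then
\[
 \phi_A\phi_B=0,\qquad\sum_n\Phi_A(n)\Phi_B(n)=\sum_n\Phi_B(n)=\ell ,
\]
since $\Phi_A=1$ on the two middle windows and $\Phi_B=0$ outside them.

Put $b=(\sigma^\tp\nabla u)(v(0))$ and $m_n=\xi_n-\E[\xi_n\mid\cF_{nh}]$. It\^o's formula gives $u(v(t))-u(v(0))=b\cdot(w(t)-w(0))+O(L)$ on $[0,L]$. Together with \eqref{eq:res} and summation by parts, this yields
\[
 A=\sum_n\alpha_n+O(\sqrt L),\qquad
 \alpha_n=L^{-1/2}\big(\Phi_A(n)\,b\cdot W_n+\phi_A(n)\,m_n/\ell\big).
\]
In the same way $B=\sum_n\beta_n+O(\sqrt L)$, with $\Phi_B,\phi_B$ in place of $\Phi_A,\phi_A$. The $\alpha_n$ and $\beta_n$ are martingale differences of size $O(\ell^{-1/2})$. Hence $A$, $B$ and $AB$ are $O(1)$.

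The last condition in \eqref{eq:res} and the identity $\phi_A\phi_B=0$ give
\begin{equation}\label{eq:brackets}
\begin{aligned}
 \E[\alpha_n\beta_n\mid\cF_{nh}]&=\Phi_A(n)\Phi_B(n)\,|b|^2h/L+O(h),\\
 \E[\beta_nW_n\mid\cF_{nh}]&=\Phi_B(n)\,b\,h/\sqrt L+O(h\sqrt L),
\end{aligned}
\end{equation}
and the analogue of the second line for $\alpha_n$. Summing over the $4\ell$ cells proves \eqref{eq:corr}, and also $\E[4AB\mid\cF_0]=|b|^2+O(\sqrt L)$. Since $|b|^2=(\nabla u^\tp\Sigma\nabla u)(v(0))$, this is the second condition in \eqref{eq:res}.

For the third condition we must show that $\E[AB\sum_nW_n\mid\cF_0]=O(L)$. The remainders in $A$ and $B$ contribute $O(\sqrt L\cdot\sqrt L)$. In the product of the three martingale sums, only terms whose latest index is repeated have nonzero conditional mean. Those with three equal indices contribute $O(\ell\cdot\ell^{-1}\sqrt h)=O(L)$.

For a term with exactly two equal latest indices, condition first on $\cF_{nh}$ and use \eqref{eq:brackets}. The leading terms there are $\cF_0$-measurable, and they multiply a martingale partial sum of conditional mean zero. The remainders are $O(h)$ and multiply partial sums that are $O(1)$, so they contribute $O(\ell h)=O(L)$ in total.
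\end{proof}

Define $u_{j+1}=\nabla u_j^\tp\Sigma\nabla u_j$. By Lemma~\ref{lem:tower}, $u_j$ is resolved at a scale of order $\Delta^{2^{1-j}}$. By induction, $u_j$ depends only on $v_1,\dots,v_j$, and
\[
 \partial_1u_1=(s_0^2)'(v_1),\qquad\partial_{j+1}u_{j+1}=(s_j^2)'(v_{j+1})\,(\partial_ju_j)^2\quad(1\le j<k).
\]
No $s_j$ is constant, so $\partial_ku_k\ne0$ on a nonempty open set. Where it is nonzero, its sign is $\chi=\operatorname{sign}(s_{k-1}^2)'(v_k)$, which depends on the source alone.

Apply the lemma once more, to $u_k$. The resulting scale $L$ is of order $1/\lambda_k$. Let $B_m$ be the statistic $B$ on $[mL,(m+1)L]$, let $\chi_m$ be the value of $\chi$ at time $mL$, and put
\[
 \Gamma_m=\big(v_k((m+1)L)-v_k(mL)\big)/\sqrt L .
\]
Up to $O(\sqrt L)$, $\Gamma_m$ is the standardised increment of $w_k$. By \eqref{eq:corr},
\[
 \E[\chi_mB_m\Gamma_m]\longrightarrow c_1:=\tfrac14\int|\partial_ku_k|\,d\mu>0,\qquad\E B_m^2\le C_1 .
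\]
Lemma~\ref{lem:step}, with period $L$, and the Gaussian bound on entropy give, for any real $\theta$,
\begin{align*}
 \ent[\Gamma_m\mid v(mL)]&=\tfrac12\log2\pi+\tfrac12\E\Gamma_m^2-O(L),\\
 \ent[\Gamma_m\mid\chi_mB_m]&\le\tfrac12\log2\pi+\tfrac12\E(\Gamma_m-\theta\chi_mB_m)^2 .
\end{align*}
Take $\theta=c_1/C_1$. By the chain rule and the Markov property, the mutual information between $(B_m)_{m<M}$ and $(v_k(mL))_{m\le M}$ is at least
\[
 \sum_{m<M}\big(\ent[\Gamma_m\mid v(mL)]-\ent[\Gamma_m\mid\chi_mB_m]\big)\ge M\Big(\frac{c_1^2}{2C_1}-o(1)\Big),
\]
where $o(1)$ tends to zero with $\Delta$, uniformly in $M$. The two sequences are functions of the target samples and of the source samples respectively, over $ML/\Delta$ steps. Hence $\bar I\ge c\Delta/L\ge c'\Delta\lambda_k$ for all small $\Delta$. \qed

\begin{thebibliography}{99}
\small
\bibitem[Arnaudon et~al.(2006)]{ATW} Arnaudon, M., Thalmaier, A. and Wang, F.-Y. (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.}, 130:223--233.
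\bibitem[Barnett et~al.(2009)]{BBS} Barnett, L., Barrett, A.~B. and Seth, A.~K. (2009). Granger causality and transfer entropy are equivalent for Gaussian variables. \emph{Phys. Rev. Lett.}, 103:238701.
\bibitem[Barnett and Seth(2017)]{BS17} Barnett, L. and Seth, A.~K. (2017). Detectability of Granger causality for subsampled continuous-time neurophysiological processes. \emph{J. Neurosci. Methods}, 275:93--121.
\bibitem[Barnett et~al.(2025)]{BWSS} Barnett, L., Wahl, B., Spychala, N. and Seth, A.~K. (2025). Granger causality maps for Langevin systems. arXiv:2512.16632.
\bibitem[Cooper and Edgar(2019)]{Cooper} Cooper, J.~N. and Edgar, C.~D. (2019). A development of continuous-time transfer entropy. arXiv:1905.06406.
\bibitem[Crisan et~al.(2009)]{CKX} Crisan, D., Kouritzin, M. and Xiong, J. (2009). Nonlinear filtering with signal dependent observation noise. \emph{Electron. J. Probab.}, 14:1863--1883.
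\bibitem[Das and ten Wolde(2024)]{Das} Das, A. and ten Wolde, P.~R. (2024). Exact computation of transfer entropy with path weight sampling. arXiv:2409.01650.
\bibitem[Duncan(1970)]{Duncan} Duncan, T.~E. (1970). On the calculation of mutual information. \emph{SIAM J. Appl. Math.}, 19:215--220.
\bibitem[F\"ollmer(1985)]{Follmer} F\"ollmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems: Filtering and Control}. Springer.
\bibitem[Friedman(1964)]{Friedman} Friedman, A. (1964). \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall.
\bibitem[Granger et~al.(1986)]{GRE} Granger, C.~W.~J., Robins, R.~P. and Engle, R.~F. (1986). Wholesale and retail prices: bivariate time-series modeling with forecastable error variances. In \emph{Model Reliability}. MIT Press.
\bibitem[Hoffmann(2002)]{Hoffmann} Hoffmann, M. (2002). Rate of convergence for parametric estimation in a stochastic volatility model. \emph{Stochastic Process. Appl.}, 97:147--170.
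\bibitem[Jacod et~al.(2009)]{Jacod} Jacod, J., Li, Y., Mykland, P.~A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Process. Appl.}, 119:2249--2276.
\bibitem[Nelson(1996)]{Nelson} Nelson, D.~B. (1996). Asymptotic filtering theory for multivariate ARCH models. \emph{J. Econometrics}, 71:1--47.
\bibitem[Nelson and Foster(1994)]{NF} Nelson, D.~B. and Foster, D.~P. (1994). Asymptotic filtering theory for univariate ARCH models. \emph{Econometrica}, 62:1--41.
\bibitem[Newton(2016)]{Newton} Newton, N.~J. (2016). Transfer entropy and directed information in Gaussian diffusion processes. arXiv:1604.01969.
\bibitem[Pinsker(1964)]{Pinsker} Pinsker, M.~S. (1964). \emph{Information and Information Stability of Random Variables and Processes}. Holden-Day.
\bibitem[Ruelle(1978)]{Ruelle} Ruelle, D. (1978). An inequality for the entropy of differentiable maps. \emph{Bol. Soc. Brasil. Mat.}, 9:83--87.
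\bibitem[Schreiber(2000)]{Schreiber} Schreiber, T. (2000). Measuring information transfer. \emph{Phys. Rev. Lett.}, 85:461--464.
\bibitem[Spinney et~al.(2017)]{Spinney} Spinney, R.~E., Prokopenko, M. and Lizier, J.~T. (2017). Transfer entropy in continuous time, with applications to jump and neural spiking processes. \emph{Phys. Rev. E}, 95:032319.
\bibitem[Vetter(2015)]{Vetter} Vetter, M. (2015). Estimation of integrated volatility of volatility with applications to goodness-of-fit testing. \emph{Bernoulli}, 21:2393--2418.
\bibitem[Wahl et~al.(2016)]{Wahl16} Wahl, B., Feudel, U., Hlinka, J., W\"achter, M., Peinke, J. and Freund, J.~A. (2016). Granger-causality maps of diffusion processes. \emph{Phys. Rev. E}, 93:022213.
\bibitem[Wahl et~al.(2017)]{Wahl17} Wahl, B., Feudel, U., Hlinka, J., W\"achter, M., Peinke, J. and Freund, J.~A. (2017). Conditional Granger causality of diffusion processes. \emph{Eur. Phys. J. B}, 90:197.
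\end{thebibliography}

\end{document}
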